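# The lifetime cost of social bias in online markets: Compensation through reviews and the timing of protection

Claude

*Autonomous unpublished manuscript*

## Abstract

An employer who underestimates a minority worker hires him only when the fit is unusually good, and so tends to leave a better review. We ask how much of the harm these reviews repay in the market of Monachou and Ashlagi. In expectation, the worker's lead in good reviews converges to exactly the employers' average prior bias, whatever the (smooth) distributions of tastes. Over a career of length $K$ he therefore suffers $\Theta(\log K)$ discriminatory rejections but loses only $O(1)$ jobs.

We give an asymptotic formula for this loss under every matching policy. It shows that shielding entrants from biased employers, for any fixed but large number of reviews, leaves an explicit positive gap. With firm priors and mild bias, shielding helps a worker who starts below his long-run rating and hurts one who starts above it. We also determine when in a career scarce unbiased employers should be used.

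## 1 Introduction

Reviews weaken the influence of stereotypes, but slowly. In the model of Monachou and Ashlagi [15], a fraction $\alpha$ of employers treat a minority worker as if he had $b$ fewer good reviews. After $n$ reviews, this lowers their belief by about $b/n$. The effect vanishes, yet it is not summable. This suggests that the cost of bias grows without bound and that a platform should protect entrants first.

That reasoning leaves out the reviews the biased employers write. The jobs they withhold are the poorest fits, which are the likeliest to end badly. We ask: *how much of the cost of bias is returned through better reviews, and at what point in a career is the remainder paid?*

We find that bias acts like a security deposit.

- **Size.** The minority worker builds up a lead of exactly $\alpha b$ good reviews on average. This cancels the harmonic term in the hiring gap (Theorem 1).
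- **Timing.** Apart from a bounded entry effect, a discriminatory rejection in period $k$ of $K$ costs $(k/K)^\kappa$ jobs, where $\kappa>0$ measures selection in reviews. This holds for all matching policies (Theorem 2).
- **Price.** The lead is bought with forgone jobs. With firm priors and mild bias, its unit price is an explicit decreasing function of the current rating (Theorem 3).
- **Policy.** Protecting entrants postpones the purchase without making it smaller, so it backfires when the rating is falling (Theorem 4). Scarce protection belongs early in the career if $\kappa<1$ and late if $\kappa>1$ (Theorem 5).

**Related literature.** The closest work is [15]. It shows that beliefs about the two groups have the same limit, and proposes a directed matching policy that steers minority workers away from discriminating employers (see also [17]). Lambin and Palikot [13] show that the effect of incorrect priors vanishes with reviews in a career-concerns model, and estimate its cost on ridesharing data. A vanishing gap per period does not determine whether the lifetime gap is finite, which is what we settle here.

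It is known that a higher bar produces better observed outcomes. This is the basis of Becker's outcome test [3] and of the reversals in Fryer [8], Bohren et al. [5], and Rambachan and Roth [16]. Selection in reviews is studied by Acemoglu et al. [1], and its self-correcting feedback by Bondi [6]. Our contribution is the exact size and price of the resulting compensation.

Bardhi et al. [2] show that early discrimination can spiral or correct itself, depending on how employers learn. Temporary interventions have lasting benefits in [10, 11]. Interventions can also backfire, through incentives [7] or by selecting people whose scores then fall [14]. Our mechanism is closest to the last one, but the harmful intervention here merely gives the worker the same treatment as the majority.

Technically, ratings form a nonlinear urn [9], analyzed by stochastic approximation in [4, 15]. We need differences of order one between counts that fluctuate on the scale $\sqrt K$. We obtain them from a coupling and a perturbed test function in the sense of Kushner [12].

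Theorem 1 of [15] asserts that the minority's welfare is always lower. With welfare measured in jobs, this needs further hypotheses: Appendix E gives a counterexample. We use the model of [15] but none of its results.

## 2 Model

**Workers and employers.** A worker of fixed skill $Q\in\{H,L\}$ meets one employer in each period $k=0,\dots,K-1$. If he has $G$ good and $B$ bad reviews, his state and *rating* are
$$x=G_0+G,\qquad n=N_0+G+B,\qquad y=x/n .$$
Here $0<G_0<N_0$ and $N_0\ge1$. The initial rating is $q_0=G_0/N_0$.

The employer's belief is $y$, unless she is discriminating (type $D$) and the worker belongs to the minority. Her belief is then $(x-b)/n$, where $b=(1-\beta)G_0$ and $\beta\in(0,1)$.

An employer with belief $z$ hires if $A_k+z+\mu_P\ge0$. After hiring, she leaves a review with probability $\eta\in(0,1]$. It is good if $A_k+\mathbf 1_{\{Q=H\}}+P_k\ge0$. The sequences $(A_k)$, $(P_k)$ and the review coins are i.i.d. and mutually independent, and $\mu_P=\mathbb EP_k$.

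Write $T=-\mu_P-A_k$ for the employer's threshold, and set
$$p(z)=\mathbb P(T\le z),\qquad m(t)=\mathbb P(P_k-\mu_P+\mathbf 1_{\{Q=H\}}\ge t),\qquad g(z)=\mathbb E[m(T);\,T\le z],\qquad \varphi=g/p .$$
Thus $p$ is the hiring probability, $\varphi$ is the chance that a review is good, and $m$ is that chance for a marginal employer.

**Assumption 1.** *On an open interval containing $[0,1]$, the functions $p$ and $m$ are smooth, $p'>0$ and $m'<0$.*

This covers normal, logistic and sufficiently wide uniform shocks. On $[0,1]$ it gives $p>0$, $0<m<\varphi<1$, and
$$g'=mp',\qquad \varphi'=-p'(\varphi-m)/p<0. \tag{1}$$
So $\varphi$ has a unique fixed point $q_*\in(0,1)$, the long-run rating. We call the worker *overrated* if $q_0>q_*$ and *underrated* if $q_0<q_*$. Define
$$p_*=p(q_*),\qquad \kappa=-\varphi'(q_*),\qquad w_*=\frac1{\eta\,(q_*-m(q_*))},\qquad \gamma=\min\{\kappa,\tfrac14\}.$$
Forgoing a marginal job at rating $q_*$ raises $x-q_*n$ by $1/w_*$ in expectation. So $w_*$ is the long-run price of a good review, measured in jobs.

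**Matching policies.** Let $e_k\in\{0,1\}$ indicate that the minority worker meets a $D$ employer in period $k$, and let $a_k=\mathbb Ee_k$. A *policy* is any sequence $(e_k)_{k\ge0}$ adapted to a filtration $(\mathcal F_k)$ for which the period-$k$ shocks and coin are $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. This allows the platform to use any past information, and even the employers' true types. Finite-horizon policies are extended arbitrarily. Under *uniform matching* (UM), each $e_k$ is a fresh Bernoulli$(\alpha)$ variable, with $\alpha\in(0,1]$.

**Discrimination gap.** Tildes mark the minority worker, and plain letters mark a majority worker of equal skill. The minority worker faces the belief $z_k=(\tilde x_k-be_k)/\tilde n_k$. Set
$$d(K)=\sum_{k<K}\mathbb E[p(y_k)-p(z_k)],\qquad R(K)=\sum_{k<K}\mathbb E[p(\tilde y_k)-p(z_k)].$$
The *gap* $d(K)$ is the expected number of jobs lost. The quantity $R(K)$ counts *discriminatory rejections*, those that a majority worker with the same profile would have escaped. Discounting is treated in Appendix E.

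Constants in $O(\cdot)$ never depend on time or on the policy. Constants in $O_*(\cdot)$ depend only on $p,m,\eta$, and so are also uniform in $G_0,N_0,b$.

## 3 Effects of social bias over a long career

We begin with uniform matching.

**Theorem 1** (Exact compensation). *Let $G^{(j)}$ and $\tilde G^{(j)}$ count the good reviews among each worker's first $j$ reviews. Under UM:*

1. *$\mathbb E\tilde G^{(j)}-\mathbb EG^{(j)}=\alpha b+O(j^{-\gamma})$.*
2. *$R(K)=\alpha b\,w_*\kappa\log K+O(1)$.*
3. *$d(K)=d_{\rm UM}+O(K^{-\gamma})$ for a finite constant $d_{\rm UM}$.*

The limit in part 1 does not depend on skill, on the review rate, or on the shock distributions. Weak selection slows the compensation but does not reduce it. If the groups have the same skill mix, review counts alone therefore identify the average bias $\alpha b$. Parts 2 and 3 show that comparing identical profiles overstates the lifetime loss by an unbounded amount.

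The next result says which rejections matter.

**Theorem 2** (The gap under any policy). *Each policy $\pi$ has an entry cost $\mathcal E(\pi)=O(1)$ such that*
$$d(K)=\mathcal E(\pi)+b\,w_*\kappa\sum_{k=1}^{K-1}\frac{a_k}{k}\Big(\frac kK\Big)^{\kappa}+O(K^{-\gamma}), \tag{2}$$
$$R(K)=b\,w_*\kappa\sum_{k=1}^{K-1}\frac{a_k}{k}+O(1). \tag{3}$$
*The policy $e\equiv0$ has entry cost zero. If two policies agree in the first $j$ periods, their entry costs differ by $O(j^{-1/3})$.*

To evaluate the entry cost, we extend the price $w_*$ to all ratings.

**Lemma 1** (Price function). *Let $w_0=p_*/(\eta(g-mp))$. The equation*
$$(y-\varphi(y))\,w'(y)=\varphi'(y)\,\big(w(y)-w_0(y)\big) \tag{4}$$
*has a unique smooth solution on $[0,1]$. It is positive and strictly decreasing, and $w(q_*)=w_*$.*

Formula (B.2) gives $w$ explicitly.

**Theorem 3** (Entry cost). *For every policy,*
$$\mathcal E(\pi)=-b\sum_{k\ge0}\mathbb E\Big[e_k\big(w(\tilde y_{k+1})-w(\tilde y_k)\big)\Big]+O_*\Big(\frac{1+b^2}{N_0}\Big).$$
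*In particular, $d_{\rm UM}=\alpha b\,w(q_0)+O_*\big((1+b^2)/N_0\big)$.*

Together, Theorems 2 and 3 express the loss as the final value of the worker's lead, less the gains in its price while he was required to hold it.

## 4 Policy design: The timing of protection

Some of our estimates involve
$$\varepsilon=\frac b{N_0}+\frac1{\sqrt{N_0}}+\frac1{bN_0}.$$
This is small when priors are firm and bias is mild, for example when $b$ is fixed and $N_0$ is large.

**Protecting entrants.** Let $\pi_\ell$ keep the worker away from $D$ employers until he has $\ell$ reviews, and use UM afterwards. It is an idealized form of directed matching in which employer types need not be learned. Let $d_\ell=\lim_K d(K)$ under $\pi_\ell$, so that $d_0=d_{\rm UM}$. Let $\bar q$ solve
$$(1+t)\,\bar q'(t)=\varphi(\bar q(t))-\bar q(t),\qquad \bar q(0)=q_0 .$$

**Theorem 4** (Entry protection). *The limit $d_\ell$ exists, and:*

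1. *For all parameter values, $d_\ell\to\alpha b\,w_*>0$ as $\ell\to\infty$.*
2. *Uniformly in $\ell$, we have $d_\ell=\alpha b\,w(\bar q(\ell/N_0))+O_*(b\varepsilon)$. The main term strictly increases in $\ell$ for an overrated worker and strictly decreases for an underrated one.*
3. *Fix $p,m,\eta,\alpha$, $q_0\ne q_*$ and $t>0$. If $\varepsilon$ is small enough, then $d_\ell-d_{\rm UM}$ has the sign of $q_0-q_*$ for every $\ell\ge tN_0$.*

Suppose the prior lies between the long-run ratings of the two skill levels. In this regime, entry protection helps high-skilled minority workers and hurts low-skilled ones.

Protection can backfire even when it covers a positive fraction $t$ of the career. By Theorem 2, the gap then tends to $\alpha bw_*(1-t^\kappa)$. For small $\varepsilon$, this exceeds $d_{\rm UM}$ whenever $t^\kappa<1-w(q_0)/w_*$.

**Scarce unbiased employers.** As a benchmark, let the platform know $Q$ and all employer types, but suppose a share $a\in[0,1)$ of the worker's meetings must be with $D$ employers. Let $d^{\rm opt}(K)$ be the infimum of $d(K)$ over policies with $\sum_{k<K}a_k\ge aK$.

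**Theorem 5** (Optimal timing). *Let $\mathcal E_{\min}=\inf_\pi\mathcal E(\pi)$. Then*
$$\lim_{K\to\infty}d^{\rm opt}(K)=\mathcal E_{\min}+b\,w_*\min\{a^\kappa,\;1-(1-a)^\kappa\},$$
$$\mathcal E_{\min}=-b\,(w_*-w(q_0))^++O_*(b\varepsilon).$$
*The limit is attained by policies that, after an entry phase of length $o(K)$, schedule the $D$ employers first if $\kappa\ge1$ and last if $\kappa\le1$.*

For small $\varepsilon$, an overrated worker has $\mathcal E_{\min}<0$. Meeting biased employers while his rating falls is better for him than never meeting them.

## 5 Conclusion

Reviews offset the average prior bias exactly. The lifetime cost of bias comes from earning that offset, and temporary protection changes its price.

The results concern patient workers with long careers, and convergence can be slow when $\kappa$ is small. Theorems 1, 2 and 4(1), and the timing rule in Theorem 5, hold for every prior and bias level. We determine the sign of the effect of entry protection only for small $\varepsilon$. Its sign for weak priors or severe bias remains open.

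# Appendix

Appendix A couples the two workers and shows that their profiles stay close. Appendix B proves the results of Section 3, and Appendix C those of Section 4. A lemma on recursions is in Appendix D. Appendix E treats discounting and short careers.

## A Coupled Workers

### A.1 Setting

Give both workers the same shocks and review coins. Put $\lambda=\eta p_*$ and $\psi=p\,(\varphi-q_*)$. By (1),
$$\eta\psi'(q_*)=-\kappa\lambda,\qquad p'(q_*)=\kappa\lambda w_* . \tag{A.1}$$
Hence $\Lambda=p+\eta w_*\psi$ satisfies $\Lambda'(q_*)=0$.

Define the *surplus* $s_k=x_k-q_*n_k$, and likewise $\tilde s_k$. The increments of $\tilde s_k$ lie in $[-1,1]$, and
$$\mathbb E[\tilde s_{k+1}-\tilde s_k\mid\mathcal F_k]=\eta\psi(z_k),\quad\text{which has the sign of } be_k-\tilde s_k. \tag{A.2}$$
Statements about the minority worker apply to the majority worker on taking $e\equiv0$.

Let $\mathcal G_k\in\mathcal F_k$ be the event that $|s_k|$, $|\tilde s_k|$, $|n_k-\lambda k|$ and $|\tilde n_k-\lambda k|$ are all at most $k^{5/8}$. On $\mathcal G_k$, for large $k$,
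$$y_k,\ \tilde y_k,\ z_k=q_*+O(k^{-3/8}),\qquad n_k,\ \tilde n_k=\lambda k\,(1+O(k^{-3/8})). \tag{A.3}$$

**Lemma A.1.** *For each fixed integer $j\ge1$, $\mathbb E\tilde n_k^{-j}=O_*((N_0+k)^{-j})$. Moreover, $\mathbb P(\mathcal G_k^c)=O(k^{-3})$.*

*Proof.* Employers with $T\le0$ always hire, so $\tilde n_k-N_0$ dominates a Binomial$(k,\eta p(0))$ variable. By Chernoff's bound,
$$\mathbb E\tilde n_k^{-j}\le(N_0+ck)^{-j}+N_0^{-j}e^{-ck}$$
for some $c>0$ depending only on $\eta p(0)$. Since $N_0+k\le N_0(1+k)$, the first claim follows.

By (A.2), $\tilde s_k^{2j-1}\psi(z_k)$ can be positive only if $0<\tilde s_k<b$. The binomial expansion therefore gives
$$\mathbb E\tilde s_{k+1}^{2j}\le\mathbb E\tilde s_k^{2j}+C_j\big(1+\mathbb E\tilde s_k^{2j-2}\big).$$
By induction on $j$, every $L^j$ norm of $\tilde s_k$ is $O(\sqrt k)$. By Cauchy–Schwarz, every $L^j$ norm of $z_k-q_*=(\tilde s_k-be_k)/\tilde n_k$ is $O(k^{-1/2})$.

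Finally, $\tilde n_k-N_0-\lambda k$ is a martingale with bounded increments plus $\eta\sum_{i<k}(p(z_i)-p_*)$. Both terms are $O(\sqrt k)$ in every $L^j$. Markov's inequality with $j=24$ completes the proof. $\square$

### A.2 Dynamics of the difference

Let $\sigma_k=\tilde s_k-s_k$, $\nu_k=\tilde n_k-n_k$ and $M_k=1+|\sigma_k|+|\nu_k|$.

**Lemma A.2.** *We have $\mathbb EM_k^2=O(\log(k+2))$. For each smooth $f$ on $[0,1]$ and $k\ge1$,*
$$\mathbb E\Big|f(z_k)-f(y_k)-f'(q_*)\frac{\sigma_k-be_k}{\lambda k}\Big|=O(k^{-4/3}). \tag{A.4}$$

*Proof.* We have the identity
$$z_k-y_k=\frac{\sigma_k-be_k-(y_k-q_*)\nu_k}{\tilde n_k}.$$
On $\mathcal G_k$, for large $k$, (A.3) and the mean value theorem give
$$f(z_k)-f(y_k)=f'(q_*)\frac{\sigma_k-be_k}{\lambda k}+O(k^{-11/8}M_k). \tag{A.5}$$

Put $\zeta_k=\nu_k+\eta w_*\sigma_k$ and $U_k=1+\sigma_k^2+\zeta_k^2$, so that $U_k$ is comparable to $M_k^2$. The pair $(\sigma_k,\zeta_k)$ has bounded increments. It moves only if exactly one worker is hired, which has conditional probability $|p(z_k)-p(y_k)|$. Its conditional drift is
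$$\big(\eta[\psi(z_k)-\psi(y_k)],\ \eta[\Lambda(z_k)-\Lambda(y_k)]\big).$$
Apply (A.5) to $\psi$, $\Lambda$ and $p$, and use (A.1). On $\mathcal G_k$,
$$\mathbb E[U_{k+1}-U_k\mid\mathcal F_k]\le\frac{-2\kappa\sigma_k(\sigma_k-be_k)+C(1+|\sigma_k|)}k+Ck^{-11/8}U_k .$$
The numerator is bounded above because $\kappa>0$. Off $\mathcal G_k$, the increment of $U_k$ is $O(k)$. Hence
$$\mathbb EU_{k+1}\le(1+Ck^{-11/8})\,\mathbb EU_k+C'/k,$$
and so $\mathbb EU_k=O(\log k)$.

The expression inside (A.4) is bounded. By (A.5), its expectation is $O(k^{-11/8}\sqrt{\log k}+k^{-3})=O(k^{-4/3})$. $\square$

## B Proofs from Section 3

**Proof of Theorem 1.** Parts 2 and 3 follow from Theorem 2, proved independently below, on setting $a_k=\alpha$ and using (D.1). This also gives
$$d_{\rm UM}=\mathcal E({\rm UM})+\alpha bw_* .$$

For part 1, observe each worker only when he receives a review, which happens infinitely often. Let $Y_j,\tilde Y_j$ be the ratings after $j$ reviews, and let $n=N_0+j$. The majority worker's next review is good with probability $\varphi(Y_j)$. For the minority worker, the probability is
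$$\tilde\varphi_j=\frac{(1-\alpha)g(\tilde Y_j)+\alpha g(\tilde Y_j-b/n)}{(1-\alpha)p(\tilde Y_j)+\alpha p(\tilde Y_j-b/n)}=\varphi\Big(\tilde Y_j-\frac{\alpha b}n\Big)+O(n^{-2}).$$
This ratio lies between $\varphi(\tilde Y_j)$ and $\varphi(\tilde Y_j-b/n)$.

For this part only, generate the two $(j+1)$-th reviews from a common uniform variable. Let $\Delta_j=\tilde G^{(j)}-G^{(j)}$. If $\Delta_j=0$, then $\tilde\varphi_j\ge\varphi(Y_j)$, so $\Delta_j$ cannot fall. If $\Delta_j\ge b$, then $\tilde\varphi_j\le\varphi(Y_j)$, so it cannot rise. Thus $0\le\Delta_j\le\lceil b\rceil$ always.

The surplus $n(Y_j-q_*)$ has increments in $[-1,1]$ and drifts toward zero, so its second moment is at most $s_0^2+j$. Hence
$$\mathbb E(Y_j-q_*)^2=O(1/j). \tag{B.1}$$
Since $\tilde Y_j=Y_j+\Delta_j/n$,
$$\mathbb E[\Delta_{j+1}-\Delta_j]=\mathbb E\Big[\varphi'(Y_j)\frac{\Delta_j-\alpha b}n\Big]+O(j^{-2})=-\frac\kappa j(\mathbb E\Delta_j-\alpha b)+O(j^{-3/2}).$$
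Lemma D.1 gives the claim. $\square$

**Proof of Theorem 2.** Let $S_k=\mathbb E\sigma_k$. By (A.2) and the definition of $\Lambda$,
$$d(K)=\sum_{k<K}\mathbb E[\Lambda(y_k)-\Lambda(z_k)]+w_*S_K .$$
Define
$$\mathcal E(\pi)=\mathbb E\sum_{k\ge0}[\Lambda(y_k)-\Lambda(z_k)].$$
By (A.4), $\mathbb E|\Lambda(y_k)-\Lambda(z_k)|=O(k^{-4/3})$. The series thus converges absolutely, and its tail from $j$ on is $O(j^{-1/3})$. Its first $j$ terms depend only on the first $j$ periods of the policy. This proves the claims about $\mathcal E$, and gives
$$d(K)=\mathcal E(\pi)+w_*S_K+O(K^{-1/3}).$$

Applying (A.4) to $\psi$ yields
$$S_{k+1}=S_k-\frac\kappa k(S_k-ba_k)+O(k^{-4/3}).$$
Also $S_k=O(\sqrt k)$ by Lemma A.2. Lemma D.1 now gives (2).

Finally, (A.1) and (A.3) show that $p(\tilde y_k)-p(z_k)=\kappa w_*be_k/k+O(k^{-11/8})$ on $\mathcal G_k$. Summing expectations and using Lemma A.1 gives (3). $\square$

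**Proof of Lemma 1.** The function $y-\varphi(y)$ vanishes only at $q_*$, where its derivative is $1+\kappa$. With $c=\kappa/(1+\kappa)$, there is therefore a smooth $J$ such that
$$\frac{-\varphi'(y)}{y-\varphi(y)}=\frac c{y-q_*}+J'(y).$$
Let $I(y)=|y-q_*|^ce^{J(y)}$. Define $w=w_0-\Gamma$, where
$$\Gamma(y)=\frac1{I(y)}\int_{q_*}^yIw_0'=(y-q_*)\,e^{-J(y)}\int_0^1t^c\,(e^Jw_0')\big(q_*+t(y-q_*)\big)\,dt. \tag{B.2}$$
The last expression is smooth and vanishes at $q_*$, so $w(q_*)=w_0(q_*)=w_*$. Differentiation gives $w'=(I'/I)\Gamma=-\varphi'\Gamma/(y-\varphi)$, which is (4).

Since $(g-mp)'=-m'p>0$, we have $w_0'<0$. So $\Gamma$ has the sign of $q_*-y$, and $w'<0$ away from $q_*$. Also $w(1)\ge w_0(1)>0$.

On either side of $q_*$, two solutions differ by a multiple of the unbounded function $1/I$. This gives uniqueness. $\square$

**Proof of Theorem 3.** Put $\chi=\eta p\,(\varphi-y)\,w'$, which has the sign of $y-q_*$. We construct a function $\Phi(x,n)$ whose drift cancels the majority worker's excess hiring rate $p(y)-p_*$, up to a summable error.

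*Step 1: leading term.* Let
$$v=(y-\varphi)w+(p_*/p-1)/\eta .$$
By (1), $-\varphi'w_0=p_*p'/(\eta p^2)$. With (4), this gives $v'=w$. Also $v(q_*)=0$.

Write $\mathcal L_z$ for the expected one-period change of a function of $(x,n)$ when the employer's belief is $z$. A review $r\in\{0,1\}$ moves $y$ to $y^+=y+(r-y)/(n+1)$, and
$$(n+1)v(y^+)-nv(y)=v(y)+w(y)(r-y)+\frac{w'(y)(r-y)^2}{2n}+O_*(n^{-2}).$$
Consequently,
$$p(z)-p_*+\mathcal L_z[nv(y)]=h(z,y)+\rho(z,y)/n+O_*(n^{-2}),$$
where
$$h(z,y)=p(z)-p_*+\eta\big[p(z)(v(y)-yw(y))+g(z)w(y)\big],$$
$$\rho(z,y)=\tfrac\eta2w'(y)\big[g(z)(1-y)^2+(p(z)-g(z))y^2\big].$$
The definition of $v$ gives $h(y,y)=0$. By (1) and (4),
$$\partial_zh(y,y)=p'\big[p_*/p-\eta(\varphi-m)w\big]=\eta p\varphi'(w-w_0)=-\chi(y).$$
For $z=y-be/n$ with $e\in\{0,1\}$, it follows that
$$p(z)-p_*+\mathcal L_z[nv(y)]=\frac{be\,\chi(y)+\rho(y,y)}n+O_*\Big(\frac{1+b^2}{n^2}\Big).$$

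*Step 2: correction.* For the same $z$, a fixed constant $c$ and a fixed smooth $f$, Taylor's theorem gives
$$\mathcal L_z[c\log n+f(y)]=\frac{\eta p(y)\,[c+(\varphi(y)-y)f'(y)]}n+O_*\Big(\frac{1+b}{n^2}\Big). \tag{B.3}$$
Choose $c_1=-\rho(q_*,q_*)/\lambda$, and choose $v_1$ with
$$v_1'(y)=\frac{c_1+\rho(y,y)/(\eta p(y))}{y-\varphi(y)}.$$
The numerator vanishes at $q_*$, so $v_1$ is smooth. Then $\Phi=nv(y)+c_1\log n+v_1(y)$ satisfies
$$p(z)-p_*+\mathcal L_z\Phi=\frac{be\,\chi(y)}n+O_*\Big(\frac{1+b^2}{n^2}\Big).$$
Sum this along each worker's path, take expectations, and subtract. Lemma A.1 gives $\sum_k\mathbb E\tilde n_k^{-2}=O_*(1/N_0)$, so
$$d(K)=\mathbb E[\Phi(\tilde x_K,\tilde n_K)-\Phi(x_K,n_K)]-b\sum_{k<K}\mathbb E\frac{e_k\chi(\tilde y_k)}{\tilde n_k}+O_*\Big(\frac{1+b^2}{N_0}\Big). \tag{B.4}$$

*Step 3: terminal term.* Since $v(q_*)=0$ and $v'(q_*)=w_*$, the gradient of $\Phi(x,n)-w_*(x-q_*n)$ is $O(|y-q_*|+1/n)$.

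On $\mathcal G_K$, this gradient is $O(K^{-3/8})$ along the segment joining the two workers' states, because $s$ and $n$ are affine on it. The segment has length $O(M_K)$. Off $\mathcal G_K$, all terms are $O(K)$. By Lemmas A.1 and A.2, the first term of (B.4) is therefore $w_*S_K+o(1)$.

Letting $K\to\infty$ gives
$$\mathcal E(\pi)=-b\sum_{k\ge0}\mathbb E\frac{e_k\chi(\tilde y_k)}{\tilde n_k}+O_*\Big(\frac{1+b^2}{N_0}\Big). \tag{B.5}$$
The series converges absolutely, by $\chi(q_*)=0$, (A.3) and Lemma A.1.

*Step 4: price increments.* By (B.3) with $c=0$ and $f=w$,
$$\mathbb E[w(\tilde y_{k+1})-w(\tilde y_k)\mid\mathcal F_k]=\chi(\tilde y_k)/\tilde n_k+O_*\big((1+b)/\tilde n_k^2\big).$$
Substituting this in (B.5) proves the first claim. Summing it, and using $\tilde y_k\to q_*$ in probability, gives for every policy
$$\sum_{k\ge0}\mathbb E\frac{\chi(\tilde y_k)}{\tilde n_k}=w_*-w(q_0)+O_*\Big(\frac{1+b}{N_0}\Big). \tag{B.6}$$
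Under UM, $e_k$ is independent of the current state. Hence
$$\mathcal E({\rm UM})=-\alpha b\,(w_*-w(q_0))+O_*\big((1+b^2)/N_0\big).$$
Adding $\alpha bw_*$ proves the second claim. $\square$

## C Proofs from Section 4

**Proof of Theorem 4.** Let $\tau$ be the first period that the worker begins with $\ell$ reviews. Since $a_k=\alpha\mathbb P(\tau\le k)\to\alpha$, Theorem 2 shows that $d_\ell$ exists and equals $\mathcal E(\pi_\ell)+\alpha bw_*$.

The coupled workers coincide until $\tau$, so the earlier terms of the series defining $\mathcal E$ vanish. From $\tau$ on, they follow UM with initial rating $Y_\ell$, prior weight $N_0+\ell$ and the same $b$. The series is absolutely integrable, so we may condition on the state at $\tau$ and apply Theorem 3:
$$d_\ell=\alpha b\,\mathbb Ew(Y_\ell)+O_*\Big(\frac{1+b^2}{N_0+\ell}\Big). \tag{C.1}$$
Part 1 follows from (B.1).

For part 2, let $n=N_0+j$, $\bar Y_j=\bar q(j/N_0)$ and $\xi_j=Y_j-\bar Y_j$. The increment $\xi_{j+1}-\xi_j$ is $O_*(1/n)$, and its conditional mean is
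$$\frac{(\varphi(Y_j)-Y_j)-(\varphi(\bar Y_j)-\bar Y_j)}{n+1}+O_*(n^{-2}).$$
The fraction has the opposite sign to $\xi_j$, and $|\xi_j|\le1$. Hence $\mathbb E\xi_{j+1}^2\le\mathbb E\xi_j^2+O_*(n^{-2})$, and so $\mathbb E\xi_\ell^2=O_*(1/N_0)$ for all $\ell$. With (C.1), this gives the estimate in part 2.

If $q_0\ne q_*$, then $\bar q$ moves strictly monotonically toward $q_*$. Lemma 1 then gives the monotonicity of the main term.

For $\ell\ge tN_0$, the main term of $d_\ell-d_0$ has the sign of $q_0-q_*$ and size at least $\alpha b\,|w(\bar q(t))-w(q_0)|$. This exceeds the error when $\varepsilon$ is small, proving part 3. $\square$

**Proof of Theorem 5.** The weights $\kappa k^{\kappa-1}K^{-\kappa}$ in (2) are monotone in $k$. For a feasible policy, $0\le a_k\le1$ and $\sum_{k=1}^{K-1}a_k\ge aK-1$. The weighted sum of the $a_k$ is thus at least the sum of the $(\lfloor aK\rfloor-1)^+$ smallest weights.

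That sum tends to $a^\kappa$ if $\kappa\ge1$ and to $1-(1-a)^\kappa$ if $\kappa\le1$. In each case this is the smaller of the two numbers. Since $\mathcal E(\pi)\ge\mathcal E_{\min}$ and (2) is uniform over policies, the lower bound follows.

For the upper bound, take a policy with entry cost at most $\mathcal E_{\min}+1/K$ and follow it for $\lceil\sqrt K\rceil$ periods. Among the remaining periods, use $D$ employers in exactly the first $\lceil aK\rceil$ if $\kappa\ge1$, and in exactly the last $\lceil aK\rceil$ otherwise. (Either choice works when $\kappa=1$.) The entry cost changes by $O(K^{-1/6})$, and the initial phase has total weight $O(K^{-\kappa/2})$. So (2) matches the lower bound.

It remains to estimate $\mathcal E_{\min}$. We claim that, for every policy,
$$\sum_{k\ge0}\mathbb E\frac{\chi^+(\tilde y_k)}{\tilde n_k}=(w_*-w(q_0))^++O_*(\varepsilon). \tag{C.2}$$

Suppose first that $q_0\le q_*$. The function $f(s)=((s-b)^+)^2$ satisfies $f(s+u)\le f(s)+2(s-b)^+u+u^2$. By (A.2), $\mathbb Ef(\tilde s_k)\le k$, so $\|\tilde s_k^+\|_2\le b+\sqrt k$.

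Since $\chi^+(\tilde y_k)=O_*(\tilde s_k^+/\tilde n_k)$, Cauchy–Schwarz and Lemma A.1 bound the left side of (C.2) by
$$O_*\Big(\sum_k\frac{b+\sqrt k}{(N_0+k)^2}\Big)=O_*(\varepsilon).$$
This is (C.2), because $w(q_0)\ge w_*$.

If $q_0>q_*$, the same argument with $f(s)=(s^-)^2$ gives $\sum_k\mathbb E[\chi^-(\tilde y_k)/\tilde n_k]=O_*(\varepsilon)$. Then (C.2) follows from (B.6) and $\chi^+=\chi+\chi^-$.

Finally, $e_k\chi(\tilde y_k)\le\chi^+(\tilde y_k)$, with equality for the policy $e_k=\mathbf 1_{\{\tilde y_k>q_*\}}$. Combining (B.5) and (C.2) completes the proof. $\square$

## D Auxiliary Lemma

**Lemma D.1.** *Suppose that $c_k=O(1)$, $u_k=O(\sqrt k)$ and*
$$u_{k+1}=u_k-\frac\kappa k(u_k-c_k)+O(k^{-4/3}),\qquad k\ge1 .$$
*Then $u_K=\kappa K^{-\kappa}\sum_{k=1}^{K-1}k^{\kappa-1}c_k+O(K^{-\gamma})$. If $c_k\equiv c$, then $u_K=c+O(K^{-\gamma})$.*

*Proof.* Since $(k+1)^\kappa(1-\kappa/k)=k^\kappa+O(k^{\kappa-2})$,
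$$(k+1)^\kappa u_{k+1}=k^\kappa u_k+\kappa k^{\kappa-1}c_k+O(k^{\kappa-4/3}).$$
Sum over $1\le k<K$ and divide by $K^\kappa$. The error is $O(K^{-\kappa}+K^{-1/3}\log K)=O(K^{-\gamma})$. The last claim follows by comparing the sum with an integral:
$$\kappa K^{-\kappa}\sum_{k=1}^{K-1}k^{\kappa-1}=1+O(K^{-\kappa}+K^{-1}). \tag{D.1}$$
$\square$

## E Extensions: Discounting and short careers

### E.1 Discounted welfare

With discount factor $\delta$, summation by parts writes the gap as
$$(1-\delta)\sum_{j=1}^{K-1}\delta^{j-1}d(j)+\delta^{K-1}d(K).$$
This is an average of the $d(j)$. The weight of each fixed $j$ vanishes as $\delta\to1$ and $K\to\infty$, at any relative speed. Hence $d_{\rm UM}$ and $d_\ell$ are also the limits of the discounted gaps, and the strict comparisons in Theorem 4 hold for sufficiently patient, long-lived workers.

### E.2 A negative gap under uniform matching

Theorem 3 shows that $d_{\rm UM}>0$ when $\varepsilon$ is small. In general, the gap under UM can be negative.

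**Proposition E.1.** *For each skill level and each $\alpha\in(0,1]$, some market satisfying Assumption 1 has $d(3)<0$ under UM. Its discounted gap is also negative for $\delta$ near $1$.*

*Proof.* Take $G_0=1$, $N_0=2$, $b=0.1$ and $\eta=1$. Write $X=P_k-\mu_P+\mathbf 1_{\{Q=H\}}$, so that a review is good when $X\ge T$.

First consider the process in which $T$ is uniform on $\{0.40,0.46\}$ and $X=0.43$. Employers with the lower threshold leave good reviews, and the others leave bad ones. For either worker, a bad first review puts all beliefs at or below $1/3$, and hiring stops. After a good first review, all beliefs stay at least $0.475$ through the third period, so he is always hired.

A worker without reviews is rejected with probability $r$, where $r=0$ for the majority and $r=\alpha/2$ for the minority. With $j\le3$ periods left, his expected number of jobs satisfies
$$W_j=\tfrac j2+\big(\tfrac12-r\big)+rW_{j-1},\qquad W_0=0 .$$
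Thus $W_3=2+r/2-r^3$, and
$$d(3)=-\frac\alpha4+\frac{\alpha^3}8<0 .$$

No hiring or review decision involves a tie, so $d(3)$ is continuous at these laws of $T$ and $X$ under weak convergence. Approximate them by smooth densities that are positive on arbitrarily wide intervals. The required mean $\mathbb EX=\mathbf 1_{\{Q=H\}}$ is obtained by placing a vanishing mass far away. With $P_k=X-\mathbf 1_{\{Q=H\}}$ and $A_k=-T$, a close enough approximation satisfies Assumption 1 and has $d(3)<0$. The last claim follows by continuity in $\delta$. $\square$

## References

[1] Daron Acemoglu, Ali Makhdoumi, Azarakhsh Malekian, and Asuman Ozdaglar. 2022. Learning from reviews: The selection effect and the speed of learning. *Econometrica* 90, 6, 2857–2899.

[2] Arjada Bardhi, Yingni Guo, and Bruno Strulovici. 2023. Early-career discrimination: Spiraling or self-correcting? Working paper.

[3] Gary S. Becker. 1993. Nobel lecture: The economic way of looking at behavior. *Journal of Political Economy* 101, 3, 385–409.

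[4] Omar Besbes and Marco Scarsini. 2018. On information distortions in online ratings. *Operations Research* 66, 3, 597–610.

[5] J. Aislinn Bohren, Alex Imas, and Michael Rosenberg. 2019. The dynamics of discrimination: Theory and evidence. *American Economic Review* 109, 10, 3395–3436.

[6] Tommaso Bondi. 2025. Alone, together: A model of social (mis)learning from consumer reviews. *Marketing Science*.

[7] Stephen Coate and Glenn C. Loury. 1993. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review* 83, 5, 1220–1240.

[8] Roland G. Fryer. 2007. Belief flipping in a dynamic model of statistical discrimination. *Journal of Public Economics* 91, 1151–1166.

[9] Bruce M. Hill, David Lane, and William Sudderth. 1980. A strong law for some generalized urn processes. *Annals of Probability* 8, 2, 214–226.

[10] Lily Hu and Yiling Chen. 2017. A short-term intervention for long-term fairness in the labor market. arXiv:1712.00064.

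[11] Junpei Komiyama and Shunya Noda. 2020. On statistical discrimination as a failure of social learning: A multi-armed bandit approach. arXiv:2010.01079.

[12] Harold J. Kushner. 1984. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

[13] Xavier Lambin and Emil Palikot. 2026. Fighting discrimination with reputation: The case of online platforms. arXiv:2607.05627.

[14] Lydia T. Liu, Sarah Dean, Esther Rolf, Max Simchowitz, and Moritz Hardt. 2018. Delayed impact of fair machine learning. In *International Conference on Machine Learning*.

[15] Faidra Monachou and Itai Ashlagi. 2019. Discrimination in online markets: Effects of social bias on learning from reviews and policy design. In *Advances in Neural Information Processing Systems*, 2145–2155, with supplementary material.

[16] Ashesh Rambachan and Jonathan Roth. 2019. Bias in, bias out? Evaluating the folk wisdom. arXiv:1909.08518.

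[17] Martin Smit and Fernando P. Santos. 2026. Fairness dynamics in digital economy platforms with biased ratings. In *AAMAS 2026*. arXiv:2602.16695.
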